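# The Approximation Threshold of the Stochastic Dynamic Traffic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how closely the stochastic traffic assignment problem of Birge and Ho can be solved in polynomial time when the objective is expected total travel time and the exit functions are bottlenecks, $g_j(x)=\min(x,c_j)$. For every $\varepsilon>0$ and every sufficiently large fixed horizon $N$, approximation within $(1-\varepsilon)\sqrt{N/2}$ is NP-hard, with a number of scenarios that depends only on $\varepsilon$. A procedure that makes no use of the scenario tree achieves $\sqrt{N/2}+2$. For two scenarios and general concave piecewise linear exit functions, the threshold is shown to be of order $\sqrt N$.

**Keywords:** stochastic programming, traffic assignment, ordered solutions, hardness of approximation.

## 1. Introduction

In the dynamic traffic model of Merchant and Nemhauser [11], the load on an arc determines its outflow. Traffic cannot be held back, and this makes the program nonconvex. For known inputs and suitable costs, they proved that a linear relaxation nevertheless contains a global optimum. Ho [9] recovered such an optimum with at most $N+1$ linear programs.

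Birge and Ho [3] introduced random inputs and stated that a sequence of linear programs again yields a global optimum. The abstract of the journal version [4] makes the same claim. Our references to numbered statements are to [3].

Later work includes exact convex relaxations for networks with flow controls (Como, Lovisari and Savla [6]) and complexity results for flows with uncertain travel times (Gottschalk et al. [8]). In scheduling, Kellerer, Tautenhahn and Woeginger [10] identified the exponent $1/2$ for approximating nonpreemptive total flow time. Chen, Im and Petety [5] showed that re-solving without a forecast is competitive when the residual optimum is supermodular and the scheduler has extra speed. We know of no published approximation threshold for the problem of Birge and Ho.

In this paper, we first show by example that the global optimality claim of [3] is incorrect. We then find the best guarantee that can replace it for total travel time with bottleneck exit functions. Unless P = NP, that guarantee is $(1+o(1))\sqrt{N/2}$, including the constant. The lower bound satisfies all the assumptions of [3], on acyclic networks whose paths have at most four arcs. The matching procedure needs neither a forecast nor extra capacity. For this class, therefore, knowing the input distribution does not improve even the leading constant of the worst-case ratio attainable in polynomial time.

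## 2. Multistage Stochastic Program Formulation

The notation is as follows.

- $G=(\mathcal N,\mathcal E)$ is a directed graph with destination $n$.
- $A(q)$ and $B(q)$ are the arcs leaving and entering node $q$. The set $A(q)$ is empty exactly when $q=n$.
- $F_t(q)\ge0$ is the external input at $q\ne n$ in period $t=0,\dots,N-1$.
- $x_j(t)$, $e_j(t)$ and $d_j(t)$ are the load, discharge and admission of arc $j$. The loads $x(0)$ are given.
- $g_j$ is the exit function. It is piecewise linear, concave, nondecreasing and eventually constant, with $0\le g_j(x)\le x$.
- For a vector $x$, $x(C)$ is the sum of its entries in $C$, and $|x|$ is the sum of all its entries.
- $M=|x(0)|+\sum_t|F_t|$ is the total traffic in a scenario.

A *trajectory* is a nonnegative solution of

$$x_j(t+1)=x_j(t)-e_j(t)+d_j(t),\qquad e_j(t)\le g_j(x_j(t)),$$

$$\sum_{j\in A(q)}d_j(t)=F_t(q)+\sum_{j\in B(q)}e_j(t),\qquad q\ne n .$$

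It is *ordered* if $e_j(t)=g_j(x_j(t))$ throughout. This is the ordered solution property (OSP) of [3]. Its cost is the total travel time

$$T(x)=\sum_{t=0}^N|x(t)|\ \ge M .$$

All cost slopes equal one. Assumptions (A1)–(A5) of [3] therefore hold, with (A2) and (A4) read as conditions on slopes. A *bottleneck* of capacity $c_j>0$ is an arc with $g_j(x)=\min(x,c_j)$.

The inputs follow an explicitly listed scenario tree. A *policy* chooses the period $t$ decisions knowing $F_0,\dots,F_t$. The stochastic dynamic traffic assignment problem (SDTAP) asks for the least expected cost $z_{OSP}$ of an ordered policy. Approximation within a factor $\rho$ means finding a number in $[z_{OSP},\rho z_{OSP}]$. An ordered policy within that factor provides such a number.

The linear program of [3], with value $z_{LP}$, lets $(x_j,e_j)$ range over the convex hull of the grid points on the graph of $g_j$. Since arcs are uncapacitated, we put the last grid point beyond all breakpoints and beyond $2M$ for every scenario. Let $z_{WS}$ be the expected least cost of a trajectory when the scenario is known in advance. Then

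$$z_{WS}\le z_{LP}\le z_{OSP}.$$

We need the following form of the deterministic result in [11].

**Lemma 1.** Given a trajectory $x$ and all its inputs, one can construct in polynomial time an ordered trajectory $x'$ with the same data and $|x'(t)|\le|x(t)|$ for all $t$.

**Proof:** Let $D_j(t)$, $E_j(t)$ and $a_q(t)$ be the cumulative admissions, discharges and node arrivals before period $t$. List the admissions at $q$ by period and then by arc, and assign all further traffic to one fixed arc. This defines nondecreasing functions $\psi_j$, $j\in A(q)$, with $\sum_j\psi_j(a)=a$ and $D_j(t)=\psi_j(a_q(t))$. Let $x'$ be the ordered trajectory with $D'_j(t)=\psi_j(a'_q(t))$.

If $E'(t)\ge E(t)$, then $D'(t)\ge D(t)$. The slopes of $g_j$ lie in $[0,1]$, so $E+g_j(x_j(0)+D-E)$ is nondecreasing in both $D$ and $E$. Hence $E'(t+1)\ge E(t+1)$. By induction, $x'$ has always delivered at least as much as $x$. ■

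The functions $\psi_j$ depend on later routing decisions, which may differ between scenarios. This is where the nonanticipativity argument in Lemma 1(c) of [3] fails.

**Example.** Take unit bottlenecks $(1,2),(2,3),(2,4),(3,n),(4,n)$, one initial unit on $(1,2)$, and $N=5$. One of nodes 3 and 4, each with probability $1/2$, receives a unit input in periods 1, 2 and 3.

An ordered policy must split the initial unit in period 0. If it sends $a$ toward the busy node, the total loads are $1,1,2,1+a,1+a,a$. The mean of $a$ is $1/2$, so $z_{OSP}=15/2$.

The linear program can split half of the unit evenly in period 0 and send the other half toward the free node in period 1. Its total loads are $1,1,2,7/4,5/4,1/4$, so $z_{LP}\le29/4<z_{OSP}$.

## 3. Lower Bound

An ordered policy can postpone a routing decision only by arranging for traffic to queue. We make such queues hard to arrange, and then accumulate the resulting routing errors over many rounds. Let $\alpha(\Gamma)$ be the independence number of a graph $\Gamma$. We use the gap form of a theorem of Alon, Feige, Wigderson and Zuckerman [2]:

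> For every $\eta\in(0,1)$ there is a $\Delta$ such that, given a graph $\Gamma$ of maximum degree at most $\Delta$ and an integer $K$, it is NP-hard to distinguish $\alpha(\Gamma)\ge K$ from $\alpha(\Gamma)\le\eta K$.

If $V$ is the vertex set, we may assume $|V|/(\Delta+1)\le K\le|V|$, since otherwise the answer is immediate.

Two further devices have precedents. Grouping objects of equal level is familiar from the edge orientation bounds of Ajtai et al. [1]. Preserving a backlog by a stream at full capacity is standard in flow time lower bounds; see [13].

### The scenario tree

Fix integers $k\ge2$, $m$, $Z$ and $R$. There are $m$ numbered *exits*. Exit $i$ has an integer *level* $w_i\in[k-1,Z]$, initially $k-1$. Levels do not depend on the policy. Each of $R$ rounds has three steps.

1. Choose, by a fixed rule, a group $Q$ of $k$ exits with a common level below $Z$.
2. Select $\sigma\in Q$ uniformly at random. Put $\delta_\sigma=-(k-1)$, $\delta_i=1$ for the other $i\in Q$, and $\delta_i=0$ outside $Q$.
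3. Replace each $w_i$ by $\max(w_i+\delta_i,k-1)$.

The sequences of selections form $k^R$ equally likely scenarios, provided that step 1 is always possible.

**Lemma 2.** Step 1 is possible in all $R$ rounds if $Rk(k-1)\le(m-kZ)(Z-k+1)^2$.

**Proof:** The sum $\sum_i(w_i-k+1)^2$ starts at zero. The group has a common level, $\sum\delta_i=0$ and $\sum\delta_i^2=k(k-1)$. Adding $\delta$ therefore raises the sum by $k(k-1)$, and taking the maximum cannot raise it further. Before any round, the sum is thus less than $Rk(k-1)$. If no group exists, at least $m-kZ$ exits have level $Z$, and the sum is at least $(m-kZ)(Z-k+1)^2$, a contradiction. ■

### The network

Let $h$ be a positive multiple of $k$, and put

$$\gamma=(\Delta+1)^2,\quad \mu=h/K,\quad \ell=\gamma h/k,\quad W=k\ell+h,\quad L=\ell+h+4 .$$

Assume $RL\le N$. Round $r$ occupies the $L$ periods beginning with $(r-1)L$. The network starts empty, and all arcs are bottlenecks.

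Each exit is an arc of capacity 1 from its own node to $n$. That node receives a *background* input of 1 in every period, apart from the interruptions in Table 1. A separate *signal* node is joined to $n$ by an arc of capacity $m$.

Call each edge of $\Gamma$ an *item* belonging to its two endpoints. Add private items until every vertex has exactly $\Delta+1$ items. There are at most $(\Delta+1)|V|\le\gamma K$ items.

For each round and each history of earlier selections, the network has a separate *module*. It consists of a node for each item, a node for each vertex, a *fork* node, and these arcs:

- an arc of capacity $W$ from each item to each vertex to which it belongs;
- a *vertex arc* of capacity $\Delta\mu$ from each vertex to the fork;
- an arc of capacity $W$ from the fork to the node of each exit in that round's group $Q$.

Only the module of the realized history receives input.

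**Table 1. Inputs in a Round Beginning in Period $t$**

| Period | Input |
|---|---|
| $t$ | Each item receives $\mu$, for a total of at most $\gamma h<W$. |
| $t+2$ | The fork receives enough to bring the module's total to $W$. |
| $t+3$ | The signal node receives $\sigma$ units, which reveals $\sigma$. |
| from $t+4$ | Background stops for $\ell+h$ periods at $\sigma$, and for $\ell$ periods at the other exits of $Q$. |

Arcs of capacity $W$ never queue. In period $t+2$ the vertex arcs carry loads $x_v\le(\Delta+1)\mu$. Under an ordered policy, the *late* traffic

$$\sum_{v\in V}(x_v-\Delta\mu)^+ \tag{1}$$

passes the fork in period $t+3$, when $\sigma$ is known. The rest of the $W$ units are *early* and pass in period $t+2$.

The maximum of (1) over all routings of the items is $\mu\alpha(\Gamma)$. Indeed, (1) is convex, so it is maximized by sending each item wholly to one vertex. A vertex then contributes $\mu$ if it receives all its items, and zero otherwise. The contributing vertices are independent, and any independent set can be made to contribute.

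**Lemma 3.** If $\alpha(\Gamma)\ge K$, then

$$z_{OSP}\le mN+R\left[\Big(1+\frac{2\gamma+\gamma^2}{k}\Big)\frac{h^2}{2}+5W+m\right].$$

**Proof:** In each round, make at least $\mu K=h$ units late. Divide the early traffic evenly over $Q$, giving each exit some $a\le\ell$. Use the late traffic to bring each exit's share up to $\beta$, where $\beta=\ell+h$ at $\sigma$ and $\beta=\ell$ elsewhere in $Q$.

An exit of $Q$ that starts the round with load at most 1 has load 1 in periods $t+1,t+2,t+3$. It has load $1+a$ in period $t+4$, and loads $\beta,\beta-1,\dots,1$ in periods $t+5,\dots,t+4+\beta$. Its load then stays at 1 through period $t+L$. Its cost in excess of one per period is thus at most $\beta(\beta+1)/2$. Summing over $Q$ gives

$$\tfrac12\big[(\ell+h)^2+(k-1)\ell^2+W\big]=\Big(1+\frac{2\gamma+\gamma^2}{k}\Big)\frac{h^2}{2}+\frac W2 .$$

Traffic spends at most four periods in the module, and the signal costs at most $m$. Unit loads on the exits account for $mN$. ■

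**Lemma 4.** If $\alpha(\Gamma)\le\eta K$, then

$$z_{OSP}\ge(N-RL)(1-\eta)\frac{R(k-1)h}{Z}.$$

**Proof:** Fix an ordered policy and condition on the history before a round. Let $X,w$ be the exit loads and levels at its start, and $X',w'$ those $L$ periods later. Let $a_i$ and $b_i$ be the early and late traffic sent to exit $i$. The vector $a$ is chosen before $\sigma$ is revealed, and $|b|\le\mu\alpha(\Gamma)\le\eta h$.

Each exit discharges at most $L$ during the round. Hence $X'\ge X+\xi$, where

$$\xi_i=a_i+b_i-\ell-h\,\mathbf 1\{i=\sigma\}\quad(i\in Q),\qquad \xi_i=0\quad(i\notin Q).$$

The entries of $\xi$ sum to zero and $w$ is constant on $Q$, so $w\cdot\xi=0$. Since $w'\ge w+\delta\ge0$ and $X'\ge0$,

$$w'\cdot X'\ge(w+\delta)\cdot(X+\xi)=w\cdot X+\delta\cdot(X+a)+\delta\cdot b+(k-1)h .$$

Each $\delta_i$ has mean zero, so $\delta\cdot(X+a)$ has mean zero. Also $\delta\cdot b\ge-(k-1)\eta h$. Every round therefore raises the expectation of $w\cdot X$ by at least $(1-\eta)(k-1)h$.

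Levels never exceed $Z$, so the expected total exit load in period $RL$ is at least $(1-\eta)R(k-1)h/Z$. From then on, each exit admits at least one unit per period and discharges at most one. Its load cannot decrease. ■

**Theorem 1.** Consider SDTAP with total travel time and equally likely scenarios, on acyclic bottleneck networks whose paths have at most four arcs.

a.) For every $\varepsilon\in(0,1)$ there are $S$ and $N_0$ such that, for each fixed $N\ge N_0$, approximation within $(1-\varepsilon)\sqrt{N/2}$ is NP-hard with $S$ scenarios.

b.) There is a $c>0$ such that, for each sufficiently large fixed $N$, approximation within $c\sqrt N$ is NP-hard with two scenarios.

**Proof:** For (a), choose an integer $P\ge2$ so that $\eta=1/P$ satisfies

$$\frac{(1-\eta)^{7/2}}{1+\eta/2}>1-\varepsilon. \tag{2}$$

Take $\Delta$ from [2], and set

$$k=P(2\gamma+\gamma^2),\qquad Z=kP,\qquad m=k^2P^2,\qquad R=k^2P(P-1)^3 .$$

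Then $Rk^2=(1-\eta)^3mZ^2$, $m-kZ=(1-\eta)m$ and $Z-k+1>(1-\eta)Z$, so Lemma 2 applies. These parameters, and $S=k^R$, depend only on $\varepsilon$.

Let $h$ be the largest multiple of $k$ not exceeding $\sqrt{2mN/R}$. Then $W$ and $RL$ are $O(\sqrt N)$. The following estimates hold as $N\to\infty$, uniformly in $\Gamma$ and $K$. If $\alpha(\Gamma)\ge K$, Lemma 3 gives

$$z_{OSP}\le(2+\eta+o(1))\,mN. \tag{3}$$

If $\alpha(\Gamma)\le\eta K$, Lemma 4 and $(k-1)/k\ge1-\eta$ give

$$z_{OSP}\ge(1-o(1))N(1-\eta)\frac{k-1}{Z}\sqrt{2mNR}\ \ge(1-o(1))(1-\eta)^{7/2}\,mN\sqrt{2N}. \tag{4}$$

By (2), the ratio of (4) to (3) exceeds $(1-\varepsilon)\sqrt{N/2}$ for large $N$. The number of modules is constant, so the reduction takes polynomial time.

For (b), take $\eta=1/2$, $k=m=Z=2$, $R=1$ and $h=2\lceil\sqrt N\rceil$. The single round is possible because both exits start at level 1. The bounds of Lemmas 3 and 4 are $O(N)$ and $\Omega(N^{3/2})$, respectively. ■

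The construction also limits the linear program of [3], with no complexity assumption.

**Corollary 1.** For every $\varepsilon\in(0,1)$ and all large $N$, some bottleneck instance has $z_{OSP}\ge(1-\varepsilon)\sqrt{N/2}\;z_{LP}$.

**Proof:** Repeat the construction for (a) with $\Gamma$ complete on $P$ vertices, $K=P$ and $\Delta=P-1$. Then $\alpha(\Gamma)=\eta K$, so (4) holds.

In the linear program, split each edge item evenly, so that $x_v=\mu+\Delta\mu/2$. Let each vertex arc discharge only $\Delta\mu/2$ in period $t+2$. This is allowed because the last grid point exceeds $2x_v$. Exactly $h$ units are late, and the proof of Lemma 3 gives (3) for $z_{LP}$. ■

## 4. Matching Upper Bounds

Until Theorem 3, all arcs are bottlenecks. The network is otherwise arbitrary.

For $s\ge1$, let $U_s(x,F)$ be the least value of $|x(s)|$ over trajectories that start at $x$, receive $F$ in period 0, and receive nothing later. Put $u_s(x)=U_s(x,0)$ and $u_0(x)=|x|$. For arc sets $C\subseteq C'$, define

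$$I(C)=\{q\ne n:A(q)\subseteq C\},\qquad \kappa(C,C')=\sum\{c_j: j\in C,\ \text{the head of } j\text{ is not in } I(C')\}.$$

Enlarging $C'$ cannot increase $\kappa(C,C')$.

Consider one step of any trajectory, from $x$ to $x'$ with input $F$. Let $y'$ be the part of $x'$ that was already in the network, with old and new traffic mixed proportionally at each node. Traffic reaching a node of $I(C')$ must enter $C'$, so

$$y'(C')\ge x(C)-\kappa(C,C'),\qquad (x'-y')(C')\ge F(I(C')). \tag{5}$$

A *chain* of length $s$ is a sequence $C_0\subseteq\dots\subseteq C_s=\mathcal E$. Its *value* at $(x,F)$ is

$$x(C_0)+F(I(C_1))-\sum_{r=0}^{s-1}\kappa(C_r,C_{r+1}).$$

The chain of length zero has value $|x|$ at $(x,0)$.

The next lemma collects standard facts on minimum cuts, their nesting [7], and earliest arrival flows [12].

**Lemma 5.**

a.) $U_s(x,F)$ is the largest value at $(x,F)$ of a chain of length $s$.

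b.) Every optimal chain at $(x,0)$ is contained, term by term, in an optimal chain of the same length at $(x,F)$.

c.) For any $\nu$, one can find an ordered step from $x$ to some $x'$, with input $F$, such that $u_s(x')=U_{s+1}(x,F)$ for $s=0,\dots,\nu$. The time is polynomial in $\nu$ and the size of the data.

**Proof:** Form the time-expanded network with vertices $(j,r)$ for $0\le r\le s$, vertices $(q,r)$ for $q\ne n$ and $0\le r<s$, and a sink. Place supplies $x_j$ at $(j,0)$ and $F(q)$ at $(q,0)$. For $r<s$, include uncapacitated edges $(j,r)\to(j,r+1)$, and uncapacitated edges $(q,r)\to(j,r+1)$ for $j\in A(q)$. If arc $j$ has head $q$, include an edge of capacity $c_j$ from $(j,r)$ to $(q,r)$, or to the sink if $q=n$.

Undelivered traffic may wait on its first arc. By the max-flow min-cut theorem, $U_s(x,F)$ is therefore the maximum of

$$f_F(Y)=(\text{supply in }Y)-(\text{capacity leaving }Y)$$

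over vertex sets $Y$ that exclude the sink. Finite capacity requires that the sets $C_r=\{j:(j,r)\in Y\}$ increase with $r$, and that $(q,r)\in Y$ only if $q\in I(C_{r+1})$. Adding every $(j,s)$, and then every $(q,r)$ with $q\in I(C_{r+1})$, cannot lower $f_F$. The result is the value of a chain, which proves (a).

Let $Y$ maximize $f_0$ and $Y'$ maximize $f_F$. Submodularity of cut capacity gives

$$f_F(Y\cup Y')-f_F(Y')\ge f_0(Y\cup Y')-f_0(Y')\ge f_0(Y)-f_0(Y\cap Y')\ge0 .$$

Thus $Y\cup Y'$ also maximizes $f_F$, which proves (b).

For (c), use length $\nu+1$. Open the edges into the sink one period at a time, and augment to a maximum flow after each opening. Augmentation never reduces the flow on an edge into the sink. The final flow therefore attains $U_1,\dots,U_{\nu+1}$ simultaneously. Make it ordered by Lemma 1 and take its first step. The remaining steps show that $u_s(x')\le U_{s+1}(x,F)$, and the reverse inequality holds by definition. ■

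The procedure is re-solving without a forecast, in the spirit of [5].

**Earliest Arrival Re-solving (EAR)**

**0. Initialization.** Let $\nu=\lceil\sqrt{2N}\rceil$ and $t=0$.

**1. Plan.** Observe $F_t$ and apply Lemma 5(c) to $(x(t),F_t)$.

**2. Advance.** Carry out that step and increase $t$ by one. If $t=N$, stop. Otherwise, go to 1.

EAR is ordered and nonanticipative. It preserves integrality once the data are scaled to integers, so it runs in polynomial time over the whole scenario tree.

**Theorem 2.** On a bottleneck network, let $x$ be the EAR trajectory for any input sequence. Let $x^*$ be any trajectory with the same data, and let $T^*=T(x^*)$. Then

$$T(x)\le T^*+\frac N\nu(T^*-M)+\frac{\nu+1}{2}M\le\big(\sqrt{N/2}+2\big)T^* .$$

In particular, the expected cost of EAR is at most $(\sqrt{N/2}+2)\,z_{WS}$.

**Proof:** We first construct chains $C^{s,t}$ of length $s$, optimal at $(x(t),0)$, for $0\le s\le\nu$ and $0\le t\le N$. For $t\ge1$ and $1\le s\le\nu$, they will satisfy

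$$C_1^{s,t-1}\subseteq C_0^{s-1,t}, \tag{6}$$

$$u_s(x(t))-u_s(x(t-1))\le F_{t-1}\big(I(C_0^{s,t})\big)-\kappa\big(C_0^{s,t},C_1^{s,t}\big). \tag{7}$$

For $t=0$, choose any optimal chains. For $t\ge1$ and $0\le s\le\nu$, let $D$ be an optimal chain of length $s+1$ at $(x(t-1),F_{t-1})$. If $s<\nu$, choose it to contain $C^{s+1,t-1}$, using Lemma 5(b). Set $C^{s,t}=(D_1,\dots,D_{s+1})$. This gives (6).

The value of $D$ is $u_s(x(t))$ by Lemma 5(c). Adding the two inequalities (5) for $D_0\subseteq D_1$ shows that $C^{s,t}$ has at least this value at $(x(t),0)$. It is therefore optimal.

For $s\ge1$, evaluate the chain $(D_0,D_2,\dots,D_{s+1})$ at $(x(t-1),0)$. Since $\kappa(D_0,D_2)\le\kappa(D_0,D_1)$,

$$u_s(x(t-1))\ge u_s(x(t))-F_{t-1}(I(D_1))+\kappa(D_1,D_2),$$

which is (7).

We next compare with $x^*$. Extend it by one period with no input and no discharge. Let $y(t)$ be the part of $x^*(t)$ that was already present in period $t-1$, with $y(0)=0$. Then

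$$|y(t+1)|\le|x^*(t)|,\qquad \sum_{t=1}^N|y(t)|=T^*-M .$$

Applied to $x^*$, the inequalities (5) give

$$F_{t-1}(I(C_0^{s,t}))\le x^*(t)(C_0^{s,t})-y(t)(C_0^{s,t}),$$

$$x^*(t)(C_0^{s,t})-\kappa(C_0^{s,t},C_1^{s,t})\le y(t+1)(C_1^{s,t}).$$

Together with (7), these yield

$$u_s(x(t))-u_s(x(t-1))\le y(t+1)(C_1^{s,t})-y(t)(C_0^{s,t}). \tag{8}$$

Inequality (8) also holds for $t=0$ if we put $u_s(x(-1))=0$, because $u_s(x(0))\le x^*(0)(C_0^{s,0})-\kappa(C_0^{s,0},C_1^{s,0})$.

Sum (8) over $s=1,\dots,\nu$ and $t=0,\dots,\tau$. By (6), for each $1\le t\le\tau$, the terms involving $y(t)$ total at most

$$\sum_{s=1}^\nu\big[y(t)(C_0^{s-1,t})-y(t)(C_0^{s,t})\big]\le|y(t)| .$$

Consequently,

$$\sum_{s=1}^\nu u_s(x(\tau))\le\sum_{t=1}^\tau|y(t)|+\nu|x^*(\tau)| .$$

Write $\Phi_s=\sum_{\tau=0}^Nu_s(x(\tau))$. Summing over $\tau$ gives

$$\sum_{s=1}^\nu\Phi_s\le N(T^*-M)+\nu T^*. \tag{9}$$

Finally, new input can be left on its first arc, so for $s<\nu$,

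$$u_s(x(t+1))=U_{s+1}(x(t),F_t)\le u_{s+1}(x(t))+|F_t| .$$

With $u_s(x(0))\le|x(0)|$, this gives $\Phi_s\le\Phi_{s+1}+M$. Since $\Phi_0=T(x)$, we have $\Phi_s\ge T(x)-sM$. Substitution in (9) proves the first inequality of the theorem. The second follows from $N/\nu\le\sqrt{N/2}$ and $(\nu+1)/2\le\sqrt{N/2}+1$. ■

For two scenarios, the order $\sqrt N$ can be attained without the bottleneck assumption.

**Theorem 3.** With two scenarios and any exit functions of Section 2, an ordered policy of expected cost at most $(2\sqrt N+3)\,z_{WS}$ can be found in polynomial time.

**Proof:** Number the scenarios so that their deterministic optimal costs satisfy $T_1\le T_2$. Follow an optimal ordered trajectory for scenario 1, found by linear programming and Lemma 1. If scenario 2 is revealed in period $\tau$, switch to an optimal ordered continuation from the current state $x$, with the remaining inputs $F$.

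Let $J(x,F)$ be the least cost of a trajectory from period $\tau$ onward. The function $J$ is convex. It is also nondecreasing: for smaller data, keep the same turning fractions and reduce each discharge in proportion to its load, which concavity permits. Hence $J(x,0)\le T_1$ and $J(0,F)\le T_2$.

Put $\rho=\lfloor\sqrt N\rfloor+1$. Let $\bar x$ attain $J(x,0)$, with time counted from $\tau$. Starting from $\rho x$, repeat each of its decisions $\rho$ times. After $\rho r+i$ periods, where $0\le i<\rho$, the load is

$$(\rho-i)\bar x(r)+i\,\bar x(r+1)\ge\bar x(r).$$

The repeated decisions are therefore feasible, and $J(\rho x,0)\le\rho^2T_1$.

An additional unit of input costs at most $N$, and the total of $F$ is at most $T_2$. Convexity now gives

$$J(x,F)\le\frac1\rho J(\rho x,0)+\frac{\rho-1}{\rho}J\Big(0,\frac{\rho}{\rho-1}F\Big)\le\rho T_1+T_2+\frac N\rho T_2 .$$

The cost before $\tau$ is at most $T_1$. The policy thus costs $T_1$ in scenario 1 and at most $(2\sqrt N+3)T_2$ in scenario 2. ■

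## 5. Conclusion

With random inputs, holding traffic lets a routing decision wait for information, so holding cannot always be removed from a linear programming solution without loss. For total travel time on bottleneck networks, the worst-case ratio $z_{OSP}/z_{LP}$ is $(1+o(1))\sqrt{N/2}$. Unless P = NP, the same expression is the best approximation ratio of any polynomial-time method, and re-solving without a forecast attains it.

The lower bounds carry over to the larger class of concave piecewise linear exit functions, where their order is exact for two scenarios. We have not proved a matching upper bound for that class on arbitrary scenario trees.
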